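\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\elpb}{\mathcal{EL}^{+}_{\bot}}
\newcommand{\tip}{\mathbf{T}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SK}{\mathcal{S}}
\newcommand{\Con}{\mathcal{T}_{\mathit{Constr}}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cwm}{cw$^m$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof that concept-wise multipreference entailment\\
for ranked $\elpb$ knowledge bases is $\Pi^p_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Giordano and Theseider Dupr\'e that
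concept-wise multipreference entailment from ranked $\elpb$ knowledge bases is
$\Pi^p_2$-complete. The upper bound holds because all canonical models realize
the same types, and a type can be recognized by one classical subsumption test.
No translation into answer set programs is needed. The lower bound is a direct
reduction from quantified Boolean formulas. It shows that the problem is already
hard with two distinguished concepts, no roles and an empty ABox.

\medskip
\noindent\textbf{Keywords:} Description Logics, Typicality, Preferences,
Computational Complexity
\end{abstract}

\section{Introduction}

Preferential description logics express properties that admit exceptions by
inclusions $\tip(C)\sqsubseteq D$, read as ``typical $C$'s are $D$'s''. As in
the propositional setting of \citet{KLM90}, such an inclusion holds when the
most preferred instances of $C$ belong to $D$. In the concept-wise
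multipreference semantics of \citet{GTD20}, each of several distinguished
concepts has its own preference, obtained from ranked inclusions in the manner
of \citet{Brewka04}. These preferences are merged by a Pareto rule that respects
specificity. The main complexity result for this semantics
\citep[Proposition~4]{GTD20} states that its entailment relation,
\cwm-entailment, is $\Pi^p_2$-complete for the description logic $\elpb$.

The original upper bound is derived from an encoding in Answer Set Programming
(ASP). The knowledge base is normalized and translated using the materialization
calculus of \citet{Kroetzsch10}. Models are then built from answer sets and
answer sets from models, and preferred answer sets are matched with typical
elements, with the help of an existence theorem for canonical models of
$\mathcal{SHIQ}$ with typicality. For the lower bound, a reduction is sketched
from minimal entailment for positive disjunctive programs \citep{EG95}.

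In this paper we prove both bounds from the definitions. For the upper bound, we
observe that preferences depend only on which relevant concepts an element
belongs to, that is, on its type, and that a canonical model contains every
possible type. Thus, apart from two polynomial-time checks, non-entailment says
that \emph{there is} a type refuting the query such that \emph{no} competing
type is better. For the lower bound, we use two preferences that pull the
universal variables of a quantified Boolean formula in opposite directions. A
Pareto improvement of a truth assignment must then leave these variables alone,
and can be obtained only by satisfying the formula through the existential ones.

Sections~\ref{sec:prelim} and~\ref{sec:sem} recall the definitions, and
Section~\ref{sec:proof} contains the proof. Appendix~\ref{app} is not needed for
that proof: it shows that the theorem also holds when canonical models are not
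required to take the concepts of the query into account.

\section{Preliminaries: $\elpb$ and quantified Boolean formulas}
\label{sec:prelim}

The concepts of $\elpb$ are built from concept names, $\top$ and $\bot$ by
conjunction $E\sqcap F$ and existential restriction $\exists r.E$, where $r$ is
a role name. A TBox $\TB$ is a finite set of concept inclusions
$E\sqsubseteq F$ and role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$. An
ABox $\AB$ is a finite set of assertions $E(a)$ and $r(a,b)$. Interpretations
$I=\langle\Delta,\cdot^I\rangle$, models and classical entailment $\models$ have
their usual meaning. The pair $(\TB,\AB)$ is \emph{consistent} if it has a
model, and $E$ is \emph{satisfiable} w.r.t.\ $\TB$ if
$\TB\not\models E\sqsubseteq\bot$. We write $\bigsqcap X$ for the conjunction of
a finite set $X$ of concepts, with $\bigsqcap\emptyset=\top$.

We rely on two classical results, neither of which concerns preferences.
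\begin{itemize}
\item[(F1)] In $\elpb$, consistency of $(\TB,\AB)$ and entailment of concept
inclusions and concept assertions are decidable in polynomial time. Every
consistent $(\TB,\AB)$ has a finite model; in particular, a concept satisfiable
w.r.t.\ $\TB$ has an instance in a finite model of $\TB$ \citep{BBL05,KKS14}.
\item[(F2)] Deciding the truth of
$\forall p_1\dots p_n\,\exists q_1\dots q_m\,\varphi$, with $\varphi$ a
propositional formula in conjunctive normal form, is $\Pi^p_2$-complete
\citep{Stockmeyer76,Wrathall76}.
\end{itemize}

\section{Ranked knowledge bases and their preferences}\label{sec:sem}

The notions in this section are due to \citet{GTD20}. A \emph{ranked knowledge
base} over the distinguished concepts $C_1,\dots,C_k$ is a tuple
$K=\langle\TB,\TB_{C_1},\dots,\TB_{C_k},\AB\rangle$. Here $\TB$ is a TBox of
\emph{strict} inclusions, $\AB$ is an ABox, and $\TB_{C_j}$ is a finite set of
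inclusions $\tip(C_j)\sqsubseteq E$, each paired with a non-negative integer,
its rank. A \emph{query} is an inclusion $\tip(C)\sqsubseteq D$. All of
$C_j,E,C,D$ are arbitrary $\elpb$ concepts.

\begin{definition}[Preferences]\label{def:pref}
An element $x$ of an interpretation $I$ \emph{satisfies}
$\tip(C_j)\sqsubseteq E$ if $x\notin C_j^I$ or $x\in E^I$. Let $n_j^l(x)$ count
the inclusions of rank $l$ in $\TB_{C_j}$ that $x$ satisfies. Put $x<_{C_j}y$ if
the counts of $x$ and $y$ differ at some rank, and $n_j^l(x)>n_j^l(y)$ at the
greatest such rank $l$. Put $x\le_{C_j}y$ if $x<_{C_j}y$ or the counts agree at
all ranks.

Call $C_h$ \emph{more specific} than $C_j$ if $\TB\models C_h\sqsubseteq C_j$
and $\TB\not\models C_j\sqsubseteq C_h$. The \emph{global preference} $x<y$
holds if
\begin{itemize}
\item[(i)] $x<_{C_j}y$ for some $j$, and
\item[(ii)] for every $j$, either $x\le_{C_j}y$, or $x<_{C_h}y$ for some $C_h$
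more specific than $C_j$.
\end{itemize}
A \emph{\cwm-model} of $K$ is a finite model $I$ of $(\TB,\AB)$ equipped with
these relations. It satisfies $\tip(C)\sqsubseteq D$ if every $<$-minimal
element of $C^I$ is in $D^I$.
\end{definition}

Let $\SK$ be the set of concepts, subconcepts included, that occur in $K$ or in
the query. For each $E\in\SK$ take a fresh concept name $\overline E$, and let
$\Con=\{E\sqcap\overline E\sqsubseteq\bot\mid E\in\SK\}$. A set
$\Gamma\subseteq\SK\cup\{\overline E\mid E\in\SK\}$ is \emph{consistent with
$K$} if $\TB\cup\Con\not\models\bigsqcap\Gamma\sqsubseteq\bot$. An element $x$
of $I$ \emph{realizes} $\Gamma$ if, for all $E\in\SK$, we have $x\in E^I$
whenever $E\in\Gamma$, and $x\notin E^I$ whenever $\overline E\in\Gamma$.

\begin{definition}[\cwm-entailment]\label{def:ent}
A model $I$ of $\TB$ is \emph{canonical} if every set consistent with $K$ is
realized in $I$. It is \emph{$\tip$-compliant} if every nonempty $C_j^I$ has an
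element satisfying all inclusions of $\TB_{C_j}$. We write
$K\models_{cw^m}\tip(C)\sqsubseteq D$ if every canonical $\tip$-compliant
\cwm-model of $K$ satisfies $\tip(C)\sqsubseteq D$.
\end{definition}

The original definition of a canonical model mentions only the concepts
occurring in $K$. We have counted the query among them because the original
proofs apply canonicity to the query as well, and because the intended treatment
of irrelevant properties depends on it.

\begin{example}
Let $K$ contain only $\tip(\mathit{Student})\sqsubseteq\mathit{Young}$, and
consider the query
$\tip(\mathit{Student}\sqcap\mathit{Italian})\sqsubseteq\mathit{Young}$ of
\citet{GTD20}. It is entailed, as intended, because every canonical model
contains a young Italian student. If the query were left out of $\SK$, the only
Italian in a canonical model could be a student who is not young.
\end{example}

The complexity is the same if the query is left out of $\SK$
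(Appendix~\ref{app}).

\section{The complexity of \cwm-entailment}\label{sec:proof}

\subsection{Reasoning with types}

The \emph{type of} an element $x$ of $I$ is
$\tp(x)=\{E\in\SK\mid x\in E^I\}$. A set $t\subseteq\SK$ is \emph{a type} if it
is the type of some element of some model of $\TB$. Say that $t\subseteq\SK$
satisfies $\tip(C_j)\sqsubseteq E$ if $C_j\notin t$ or $E\in t$.
Definition~\ref{def:pref} then applies to subsets of $\SK$, and $x<y$ iff
$\tp(x)<\tp(y)$.

\begin{lemma}\label{lem:types}\leavevmode
\begin{itemize}
\item[(1)] Whether $t\subseteq\SK$ is a type is decidable in polynomial time.
\item[(2)] A model of $\TB$ is canonical iff it has an element of every type.
\item[(3)] If $(\TB,\AB)$ is consistent, it has a finite canonical model.
\end{itemize}
\end{lemma}

\begin{proof}
A set $\Gamma$ is consistent with $K$ iff it is realized in some model of $\TB$.
Indeed, an instance of $\bigsqcap\Gamma$ in a model of $\TB\cup\Con$ realizes
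$\Gamma$; for the converse, interpret each $\overline E$ as the complement of
$E$.

An element has type $t$ iff it realizes
$\Gamma_t=t\cup\{\overline E\mid E\in\SK\setminus t\}$. So $t$ is a type iff
$\Gamma_t$ is consistent with $K$, which is a single subsumption test. This
gives (1), by (F1), and the ``only if'' part of (2). For the ``if'' part, a set
consistent with $K$ is realized by an element of some model of $\TB$, and hence
by every element of the same type.

For (3), use (F1) to choose a finite model of $(\TB,\AB)$ and, for each type
$t$, a finite model of $\TB\cup\Con$ with an instance of $\bigsqcap\Gamma_t$.
Take their disjoint union, interpreting individual names in the first model. No
role edge joins two components, so every element keeps its type and every role
inclusion still holds. The union is therefore a finite model of $(\TB,\AB)$, and
it is canonical by (2).
\end{proof}

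Let $C_j^*$ be the conjunction of $C_j$ with the right-hand sides of all
inclusions in $\TB_{C_j}$.

\begin{proposition}\label{prop:upper}
$K\not\models_{cw^m}\tip(C)\sqsubseteq D$ iff the following three conditions
hold:
\begin{itemize}
\item[(a)] $(\TB,\AB)$ is consistent;
\item[(b)] for every $j$, if $C_j$ is satisfiable w.r.t.\ $\TB$, then so is
$C_j^*$;
\item[(c)] there is a type $t$ with $C\in t$ and $D\notin t$ such that no type
$s$ has $C\in s$ and $s<t$.
\end{itemize}
Consequently, \cwm-entailment is in $\Pi^p_2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:types}(3), a canonical \cwm-model exists iff (a) holds. Let
$I$ be any such model. By Lemma~\ref{lem:types}(2), the types of its elements
are exactly all the types. Hence a conjunction of members of $\SK$ has an
instance in $I$ iff it is satisfiable w.r.t.\ $\TB$, and so $I$ is
$\tip$-compliant iff (b) holds. For the same reason, and since $C,D\in\SK$, the
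model $I$ falsifies the query iff (c) holds. This proves the equivalence.

By (F1), conditions (a) and (b) and the specificity relation can be computed in
polynomial time. Then $s<t$ is decided by counting at the ranks that occur in
$K$. By Lemma~\ref{lem:types}(1), condition (c) thus has the form
$\exists t\subseteq\SK\;\forall s\subseteq\SK$ followed by a polynomial-time
test. So non-entailment is in $\Sigma^p_2$.
\end{proof}

\subsection{Hardness from two opposed preferences}

\begin{proposition}\label{prop:lower}
Deciding \cwm-entailment is $\Pi^p_2$-hard, even with two distinguished
concepts, no roles and an empty ABox.
\end{proposition}

\begin{proof}
Let $\Phi=\forall p_1\dots p_n\,\exists q_1\dots q_m\,\varphi$ be as in (F2),
with $n\ge1$. Take concept names $C_1$, $C_2$, $D$, and a name $A_\ell$ for each
literal $\ell$. Write ${\sim}\ell$ for the literal complementary to $\ell$, and
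$C$ for $C_1\sqcap C_2$. The query is $\tip(C)\sqsubseteq D$. The knowledge base
$K$ has the strict inclusions
\begin{align*}
C\sqcap A_v\sqcap A_{\neg v}&\sqsubseteq\bot
  &&\text{for each variable $v$,}\\
C\sqcap D\sqcap A_{{\sim}\ell_1}\sqcap\dots\sqcap A_{{\sim}\ell_h}
  &\sqsubseteq\bot
  &&\text{for each clause $\ell_1\vee\dots\vee\ell_h$ of $\varphi$,}
\end{align*}
and its two ranked TBoxes have one inclusion for each of the following
right-hand sides:
\[
\begin{array}{l|c|c}
 & \text{rank } i \quad (1\le i\le n) & \text{rank } 0\\ \hline
\tip(C_1)\sqsubseteq{} & A_{p_i} &
  D,\ A_{q_1},\ A_{\neg q_1},\ \dots,\ A_{q_m},\ A_{\neg q_m}\\
\tip(C_2)\sqsubseteq{} & A_{\neg p_i} & \text{none}
\end{array}
\]

As there are no roles, a type is determined by its concept names. One-element
interpretations show that a set of names gives a type exactly when it does not
contain all the names on the left of any strict inclusion. In particular, all
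names but $C_2$ give a type, and so do all names but $C_1$. These two types show
that conditions (a) and (b) of Proposition~\ref{prop:upper} hold, and that
neither of $C_1,C_2$ is more specific than the other. So $s<t$ means that
$s\le_{C_1}t$ and $s\le_{C_2}t$, at least one of them strictly. It remains to
prove that (c) holds iff $\Phi$ is false.

Call a type containing $C$ a \emph{candidate}. A candidate amounts to a partial
truth assignment, making $\ell$ true when it contains $A_\ell$, together with a
choice of whether to contain $D$. It may contain $D$ exactly when no clause has
all its literals false. Its \emph{score} is the number of rank~$0$ inclusions it
satisfies: the number of assigned variables $q_j$, plus one if it contains $D$.

Suppose $\Phi$ is true, and let $t$ be a candidate without $D$. Its score is at
most $m$. Extend its values on the $p_i$ to all of $p_1,\dots,p_n$, choose
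values for $q_1,\dots,q_m$ that make $\varphi$ true, and add $D$. The resulting
candidate $s$ satisfies every inclusion of positive rank that $t$ satisfies, and
has score $m+1$. So $s<t$, and (c) fails.

Suppose $\Phi$ is false. Choose an assignment $\alpha$ to $p_1,\dots,p_n$ with
no extension satisfying $\varphi$, and let $t$ be a candidate without $D$ whose
assignment is total and extends $\alpha$. Its score is $m$. Assume that $s<t$
for a candidate $s$. If $s$ and $t$ differ on some $p_i$, take the greatest such
$i$. Then $s$ lacks whichever of $A_{p_i},A_{\neg p_i}$ belongs to $t$, and the
counts of $s$ and $t$ agree above rank $i$. So $t<_{C_1}s$ or $t<_{C_2}s$,
contradicting $s<t$. Hence $s$ extends $\alpha$ and ties with $t$ at all
positive ranks, so its score must exceed $m$. But then $s$ is total and contains
$D$, so it satisfies $\varphi$, contrary to the choice of $\alpha$. Thus $t$
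witnesses (c).
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together give the result of
\citet{GTD20}.

\begin{theorem}\label{thm:main}
Given a ranked $\elpb$ knowledge base $K$ and a query $\tip(C)\sqsubseteq D$,
deciding whether $K\models_{cw^m}\tip(C)\sqsubseteq D$ is $\Pi^p_2$-complete.
\end{theorem}

\section{Conclusions and related work}

We have obtained the $\Pi^p_2$-completeness of \cwm-entailment from one lemma on
types and one reduction. The argument needs no normal form, inference calculus
or answer sets, and it does not use the transitivity of the global preference.
The ASP encoding of \citet{GTD20} also provides an implementation; we neither
use nor reprove its correctness.

Proposition~\ref{prop:lower} shares with the original reduction the use of one
concept name per literal and of typicality inclusions to favour assigned
variables. That reduction has a distinguished concept for each variable and, as
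printed in the arXiv version, it needs a repair, since its strict inclusions do
not mention the distinguished concepts. In its notation, for the program
$\{p_1\vee p_2,\ p_1\vee\neg p_2\}$, an element belonging only to
$H,D_S,D_1,D_2$ violates no inclusion. It is thus a typical $H$ outside $P_1$,
although $p_1$ holds in every model of the program.

The ASP method was later used to obtain a $\Pi^p_2$ upper bound for weighted
knowledge bases \citep{GTD21}. For a many-valued weighted logic without roles,
\citet{AGTD23} prove $\mathrm{P}^{\mathrm{NP}[\log]}$-completeness of a
different entailment relation. They too exploit the fact that canonical models
agree about their typical elements.

The devices we have combined are not new. Types and disjoint unions are standard
in description logics, and models realizing all consistent sets of concepts
underlie the semantics of rational closure \citep{GGOP15}. Representing literals
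by exclusive atoms, and forcing total assignments by maximization, is familiar
from lower bounds for Horn belief revision and default reasoning
\citep{EG92,CLS98,EL00}. Making exponentially many solutions incomparable by two
opposed criteria is a classical idea in multiobjective optimization
\citep{Hansen80}. At the second level of the polynomial hierarchy,
\citet{GGKN25} pair an objective with its negation in a reduction to a Pareto
problem, and \citet{BT26} reduce the complement of the problem in (F2) to a
question on envy-free Pareto-optimal allocations between two agents. The model
built in Appendix~\ref{app} is a variant of the usual least model for
$\mathcal{EL}$ \citep{BBL05,KKS14}.

\appendix

\section{Canonical models that ignore the query}\label{app}

In this appendix $\SK$ consists only of the concepts occurring in $K$,
subconcepts included, while $C$ and $D$ remain arbitrary. Canonical models,
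types and \cwm-entailment refer to this smaller set.

\begin{proposition}
Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} also hold for this
choice of $\SK$.
\end{proposition}

\begin{proof}
The lower bound is unchanged, because in the reduction $C$ and $D$ occur in $K$.
Lemma~\ref{lem:types} is also unchanged, as is the fact that a canonical model
is $\tip$-compliant iff condition (b) of Proposition~\ref{prop:upper} holds.
However, types no longer determine membership in $C$ and $D$. We therefore build
a canonical model in which these concepts hold only where they are forced.

Add $C(c)$ to $\AB$, with $c$ a fresh individual name, and decompose this
assertion: replace $(E\sqcap F)(a)$ by $E(a),F(a)$, and replace
$(\exists r.E)(a)$ by $r(a,b),E(b)$ with $b$ fresh, until the concepts in the
new assertions are atomic (names, $\top$ or $\bot$). Call the resulting ABox
$\AB_C$, and let $N$ be its set of individual names. Every model of $\AB_C$
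satisfies $C(c)$. Conversely, a model $I$ of $\AB$ with $x\in C^I$ becomes a
model of $\AB_C$ with $c^I=x$ once the fresh names are suitably interpreted.

A \emph{guess} is an ABox $\BB$ such that $(\TB,\BB)$ is consistent and
\[
\AB_C\subseteq\BB\subseteq\AB_C\cup\{E(a)\mid E\in\SK,\ a\in N\}.
\]
Fix a guess. For any concept $E$, write $a\vdash E$ if $a\in N$ and
$(\TB,\BB)\models E(a)$, and write $X\vdash E$ if $X\subseteq\SK$ and
$\TB\models\bigsqcap X\sqsubseteq E$. Let
\[
U=N\cup\{X\subseteq\SK\mid X\nvdash\bot\},\qquad
\cl(u)=\{E\in\SK\mid u\vdash E\}\quad(u\in U).
\]
Note that $u\nvdash\bot$ for all $u\in U$.

\smallskip
\emph{The model of a guess.} Define $J$ on the domain $U$ as follows. Put
$a^J=a$ for $a\in N$, and $A^J=\{u\mid u\vdash A\}$ for each concept name $A$.
Let $r^J$ consist of the pairs $(a,b)\in N\times N$ with
$(\TB,\BB)\models r(a,b)$ and the pairs $(u,X)\in U\times(U\setminus N)$ with
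$u\vdash\exists r.\bigsqcap X$. By construction,
\begin{equation}\label{eq:step}
(u,v)\in r^J\ \text{ and }\ v\vdash E\quad\text{imply}\quad
u\vdash\exists r.E.
\end{equation}
Induction on $E$, using \eqref{eq:step}, gives for every concept $E$
\begin{equation}\label{eq:sound}
u\in E^J\quad\text{implies}\quad u\vdash E.
\end{equation}
The converse holds when $E$ is atomic or in $\SK$, again by induction. The only
nontrivial case is $u\vdash\exists r.F$. Then $F$ is satisfiable w.r.t.\ $\TB$,
because $u\nvdash\bot$. So $\{F\}$ belongs to $U$, is an $r$-successor of $u$,
and lies in $F^J$ by induction.

It follows that $u$ has type $\cl(u)$ in $J$, and that $J$ satisfies $\BB$ and
the concept inclusions of $\TB$. Consider a role inclusion
$r_1\circ\dots\circ r_n\sqsubseteq r$ of $\TB$ and a corresponding path
$u_0,\dots,u_n$ in $J$. If $u_n\in N$, the whole path lies in $N$, and
$r(u_0,u_n)$ is entailed. If $u_n$ is a set $X$, then \eqref{eq:step} gives
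$u_0\vdash\exists r_1.\cdots\exists r_n.\bigsqcap X$, hence
$u_0\vdash\exists r.\bigsqcap X$. In both cases $(u_0,u_n)\in r^J$. Finally,
every type $t$ belongs to $U$ and has $\cl(t)=t$, since an element of type $t$
in a model of $\TB$ is an instance of every $E$ with $t\vdash E$. So $J$ is a
finite canonical model of $(\TB,\BB)$.

\smallskip
\emph{The test.} We claim that the query is not entailed iff (b) holds and some
guess satisfies
\begin{equation}\label{eq:test}
c\nvdash D,\quad\text{and no $u\in U$ has both $u\vdash C$ and
$\cl(u)<\cl(c)$.}
\end{equation}
Suppose these conditions hold. Then $J$ is $\tip$-compliant by (b), and
$c\in C^J$ because $J$ satisfies $\AB_C$. By \eqref{eq:sound} and
\eqref{eq:test}, $c$ is minimal in $C^J$ and $c\notin D^J$. So the query is not
entailed.

Conversely, let $I$ be a canonical $\tip$-compliant \cwm-model in which $x$ is
minimal in $C^I$ and $x\notin D^I$. Then (b) holds. Make $I$ a model of $\AB_C$
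with $c^I=x$, and obtain a guess $\BB$ by adding to $\AB_C$ all assertions
$E(a)$, with $E\in\SK$ and $a\in N$, that are true in $I$. Clearly
$c\nvdash D$. For each $u\in U$, some element of $I$ has type $\cl(u)$ and is an
instance of every $E$ with $u\vdash E$. For $u\in N$, take $u^I$. For a set $u$,
take any element of type $\cl(u)$: one exists because $\cl(u)$ is a type, as $J$
shows, and $I$ is canonical; and it is an instance of $\bigsqcap u$ because
$u\subseteq\cl(u)$. Since $\cl(c)=\tp(x)$, any $u$ violating \eqref{eq:test}
would contradict the minimality of $x$. This proves the claim.

A guess and an element of $U$ have polynomial size. By (F1), they can be
recognized, and $\vdash$, $\cl$ and $<$ can be evaluated, in polynomial time. So
the claim is an $\exists\BB\,\forall u$ condition that places non-entailment in
$\Sigma^p_2$.
\end{proof}

\end{document}
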